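# Fault Tolerance of the Classical Adaptive Law: Three Control Axes and a Sharp Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper determines when the classical Lyapunov adaptive law, with no projection, leakage or excitation, tolerates actuator faults that vary arbitrarily in time. The plant is minimum phase with linear growth, and its state is measured. The control effectiveness is a bounded, uniformly positive, measurable matrix. If the input matrix has rank at most three, an explicit adaptation gain gives finite-gain $\mathcal L_2$ stability, with a bias term, for every such fault. If the rank is four or more, every adaptation gain admits a fault with a finite escape time. This fault is a symmetric matrix, or a diagonal one on a suitable redundant set of actuators. For one actuator, the law tolerates infinitely many abrupt drops by a factor $\kappa$ if $\psi+\arctan\kappa^{1/4}<3\pi/4$, where the angle $\psi$ is fixed by the tuning. The constant $3\pi/4$ is sharp for time-varying plants of order at least three, and second-order plants need no condition. As an application, a hierarchical wind turbine controller without pitch saturation is certified under time-varying faults, with no assumption that the actuators are fast.*

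## 1 Introduction

Actuators in machines such as wind turbines lose and regain effectiveness during operation, and adaptation is a standard remedy. In [1], Ameli and Anubi place a gradient adaptive law for the pitch actuators below an $\mathcal L_2$ rotor speed controller. Their simulations use time-varying faults. However, their proof treats constant faults and a frozen pitch command, and they leave aggressive faults and failures as future work. The difficulty is inherited from the classical Lyapunov design [2,3,4]. Its energy function contains the effectiveness as a weight, so it can increase whenever the fault changes. This paper asks whether that is a defect of the proof or of the law.

Most earlier work changes the controller. In [5], slowly varying parameters are handled with a modified estimator. In [6], infinitely many failures are handled by a modular design with projection. In [7], the controller is redesigned for arbitrarily fast variation. In [8,9], a single increasing gain is adapted, and [9] admits time-varying input coefficients for any number of inputs. Nonlinear fault-tolerant pitch controllers are compared in [10]. However, these results do not decide the stability of the classical law.

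With constant effectiveness, gradient laws can dominate time-varying parameters and interconnections [11,12]. In [13], the symmetry condition on the high-frequency gain is relaxed, but that gain is still constant and diagonalizable with positive eigenvalues. The well-known bursting and instability examples [14,15] rely on perturbations such as noise and unmodeled dynamics. To my knowledge, the thresholds below have not been identified before.

The contributions, for the plants and faults of Section 3, are as follows.

(i) An adaptation gain that tolerates all uniformly positive matrix faults exists if and only if there are at most three control axes (Theorems 2 and 4). The positive result includes infinitely many total failures of redundant actuators.

(ii) For one actuator and any adaptation gain, the largest tolerable abrupt drop is found in closed form, apart from the boundary value itself (Theorems 3 and 5).

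(iii) Adapting one more gain in the pitch law of [1] gives an $\mathcal L_2$ gain for the complete unsaturated loop that does not depend on the faults (Corollary 1).

Section 2 gives notation and Section 3 the model. Section 4 proves the stability results, and Section 5 constructs the destabilizing faults. Section 6 evaluates the margin. Sections 7 and 8 give conclusions and open questions.

## 2 Notation and Preliminary

The Euclidean and induced norms are written $|\cdot|$, the Frobenius norm $|\cdot|_F$, and the identity matrix $\mathbb I$. Let $a_\pm=\max(\pm a,0)$ and $\|f\|_T^2=\int_0^T|f|^2dt$. The space $\mathcal L_{2e}$ consists of the signals with $\|f\|_T<\infty$ for all $T$. Solutions are absolutely continuous. The letter $C$ denotes a constant that may change from line to line.

**Definition 1.** A system is *finite-gain $\mathcal L_2$ stable* from $w$ to $y$, with gain at most $\gamma$, if $\|y\|_T\le\gamma\|w\|_T+\gamma_0$ for all $w\in\mathcal L_{2e}$ and all $T$. The bias $\gamma_0$ may depend on the initial state and need not vanish with it.

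**Lemma 1.**

1. If $a^\top d>0$, then $H=dd^\top/(a^\top d)+\mathbb I-aa^\top/|a|^2$ is symmetric positive definite and $Ha=d$.
2. A continuous, periodic, symmetric positive definite $H(\tau)$ equals $\sum_j\delta_j(\tau)r_jr_j^\top$ for finitely many fixed vectors $r_j$ and continuous $\delta_j(\tau)\in[0,1]$.

*Proof.* Part 1 is a direct check. Part 2 is a form of the Motzkin–Wasow lemma [16]. For $\tau$ near $\tau_0$, the matrix $H(\tau_0)^{-1/2}H(\tau)H(\tau_0)^{-1/2}$ is diagonally dominant. It is therefore a combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$ with continuous nonnegative coefficients. Join finitely many such representations by a partition of unity, and rescale the vectors. ∎

## 3 Problem Formulation

### 3.1 Plant and Adaptive Law

Consider
$$\dot x=f+B\Lambda(t)u,\qquad z=B^\top Px,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^N$ and $P=P^\top\succ0$. The signal $f$ collects the drift, the disturbance $w$, and the coupling to other layers. The number of *control axes* is $m=\operatorname{rank}B\ge1$. The number $N$ of actuators may be larger.

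The classical adaptive law is
$$u=-K^\top(x+d_1),\qquad \dot K=\Gamma(x+d_1)(z+d_2)^\top,\tag{2}$$
where $\Gamma=\Gamma^\top\succ0$ and $d=(d_1,d_2)\in\mathcal L_{2e}$ is measurement noise. A low-level layer may contain finitely many modules (1)–(2). Their signals are then stacked.

**Assumption 1** (minimum phase and linear growth). There are a constant $L$, and a number $L_0$ depending only on the initial state, such that along solutions
$$\|x\|_T^2+\|f\|_T^2\le L\left(\|z\|_T^2+\|w\|_T^2\right)+L_0 .$$

The standard example is
$$f=\left(A_m+B\Theta(t)^\top\right)x+A_1(t)z+w,\qquad A_m^\top P+PA_m\prec0,\tag{3}$$
with $\Theta$ and $A_1$ unknown, bounded and measurable. To verify the assumption, let $\Pi$ be the $P$-orthogonal projection with kernel $\operatorname{range}B$, and put $\xi=\Pi x$. Then $\xi^\top PB=0$ and $|x-\xi|\le C|z|$. Hence
$$\tfrac{d}{dt}\xi^\top P\xi\le-|\xi|^2/C+C(|z|^2+|w|^2),$$
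and integration gives Assumption 1.

### 3.2 Fault Model

For $0<\lambda\le1$, let $\mathcal F_\lambda$ be the set of measurable matrix functions with
$$|\Lambda(t)|\le1,\qquad v^\top\Lambda(t)v\ge\lambda|v|^2\quad\text{for all }v\in\operatorname{range}B^\top .$$
No symmetry, continuity or dwell time is required, and the controller does not know $\lambda$. The class contains the faults $\operatorname{diag}(\delta_j(t))$ with $\delta_j\in[0,1]$ and $B\Lambda B^\top\succeq\lambda BB^\top$. Thus redundant actuators may fail and recover infinitely often.

The analysis rests on a property that does not involve the plant.

**Definition 2.** The law is *sublinear* on a fault class if, for each $\epsilon>0$, there is $C$ with the following property. For every fault in the class and all $f,g\in\mathcal L_{2e}$, every solution on $[0,T]$ of
$$\dot x=f+B\left(g-\Lambda K^\top x\right),\qquad\dot K=\Gamma xz^\top,\qquad K(0)=0\tag{4}$$
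satisfies
$$\|z\|_T^2\le\epsilon J+C\left(1+\|g\|_T^{2/3}\right),\qquad J:=1+|x(0)|^2+\|x\|_T^2+\|f\|_T^2.\tag{5}$$

## 4 Control Development

### 4.1 From Sublinearity to Stability

A sublinear loop satisfies every small-gain condition, so the other layers need only have some finite gain.

**Theorem 1.** *Suppose that Assumption 1 holds and that each module is sublinear on a class containing its fault. For every $\epsilon>0$ there is $C$ such that the solutions of (1)–(2) satisfy*
$$\|z\|_T^2\le\epsilon\|w\|_T^2+C\left(\|d\|_T^2+1+L_0+|x(0)|^2+|K(0)|\right).\tag{6}$$
*The loop is finite-gain $\mathcal L_2$ stable from $(w,d)$ to $x$, and $(x,K)$ cannot escape in finite time. If $w,d\in\mathcal L_2$, then $x\to0$ and $K$ converges along every global solution.*

*Proof.* Put $X^2=\|x\|_T^2+\|d\|_T^2$. In each module write $K=K(0)+K^0+\widetilde K$, where $K^0=\Gamma\int_0^txz^\top$. On $[0,T]$ one has $|K^0|\le CX^2$ and $|\widetilde K|\le CX\|d\|_T$. The pair $(x,K^0)$ solves (4) with $g=\Lambda(u+K^{0\top}x)$, and
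$$\|g\|_T\le C\left(|K(0)|X+\|d\|_TX^2\right).$$
By Young's inequality, $\|g\|_T^{2/3}$ is at most an arbitrarily small multiple of $X^2$ plus $C(|K(0)|+\|d\|_T^2)$. Summing (5) over the modules therefore gives, for any $\epsilon_1>0$,
$$\|z\|_T^2\le\epsilon_1\left(\|x\|_T^2+\|f\|_T^2\right)+C\left(1+|x(0)|^2+|K(0)|+\|d\|_T^2\right).$$
Inserting Assumption 1 and taking $\epsilon_1$ small yields (6). Assumption 1 then gives the finite gain.

On bounded intervals, $\|x\|_T$ and $\|f\|_T$ are bounded. Hence so are $K$, $\|\dot x\|_T$ and $x$. If $w,d\in\mathcal L_2$, the same bounds give $x,\dot x\in\mathcal L_2$ and $\dot K\in\mathcal L_1$, which proves the last statement. ∎

### 4.2 Incipient Faults

Choose a basis matrix $U$ of $\operatorname{range}B$ with $U^\top PU=\mathbb I$, and write $B=UR$. The matrix $R$ has full row rank. Gradual faults are covered by the usual Lyapunov argument.

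**Proposition 1.** *For every $m$ and $\Gamma$, the law is sublinear on the symmetric faults in $\mathcal F_\lambda$ with a given Lipschitz constant.*

*Proof.* Put $s=U^\top Px$, $F=\int_0^tsx^\top$ and $H=R\Lambda R^\top$. Then $z=R^\top s$ and $\dot s=U^\top Pf+Rg-HF\Gamma x$. The function $V=s^\top H^{-1}s+\operatorname{tr}(F\Gamma F^\top)$ satisfies $\dot V\le C|s|(|s|+|f|+|g|)$. Since $\|s\|_T^2=\operatorname{tr}(F(T)PU)$,
$$\|s\|_T^4\le CV(T)\le C\left(J+\|s\|_T\|g\|_T\right).$$
Thus $\|z\|_T^2\le C(J^{1/2}+\|g\|_T^{2/3})$, which implies (5). ∎

### 4.3 Arbitrary Faults on at Most Three Axes

For measurable faults, the function $V$ above cannot be differentiated. It is replaced by a quadratic form divided by a determinant, neither of which contains the fault. The determinant identity used below is familiar from least-squares estimation [17].

The adaptation gain is chosen so that
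$$\Gamma B=\alpha PB\quad\text{for some }\alpha>0.\tag{7}$$
For example, one may take $\Gamma=\alpha P$.

**Theorem 2.** *If $m\le3$ and (7) holds, the law is sublinear on $\mathcal F_\lambda$ for every $\lambda$. More precisely, the solutions of (4) satisfy*
$$\|z\|_T^2\le C\left(J^{3/4}+\|g\|_T^{2/3}\right),\tag{8}$$
*where $C$ depends only on $B,P,\Gamma$ and $\lambda$.*

*Proof.* Replace $x,f,B$ by $\Gamma^{1/2}x,\Gamma^{1/2}f,\Gamma^{1/2}B$. By (7), the feedback term in (4) becomes $\alpha^{-1}B\Lambda B^\top(\int_0^txx^\top)x$. Take orthonormal coordinates $x=(\xi,s)$ with $s\in\mathbb R^m$ along $\operatorname{range}B$, and write $g$ for the $s$-component of $Bg$. Then
$$\dot\xi=f_1,\qquad\dot s=f_2+g-H\sigma,\qquad\sigma=Ss+\eta,$$
where
$$S=\int_0^tss^\top,\qquad Y=\int_0^ts\xi^\top,\qquad\eta=Y\xi .$$
Here $|H|\le C$ and $H+H^\top\succeq2\lambda_1\mathbb I$ for a constant $\lambda_1>0$, and $|z|\le C|s|$.

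Put $I(t)=\int_0^t|s|^2=\operatorname{tr}S$ and $I_T=I(T)\le J$. Assume that $I_T\ge1$ and $\|g\|_T^2\le I_T^3$, since otherwise (8) is immediate.

*Step 1: adaptation requires control energy.* Let $F=[Y\ \ S]$ and $D(t)=\int_0^t|\sigma|^2$. Then $\sigma=Fx$ and $\frac d{dt}|F|_F^2=2s^\top\sigma$. Hence $I^2/m\le|F|_F^2\le2\sqrt{ID}$, and so
$$D(t)\ge I(t)^3/36\qquad(0\le t\le T).\tag{9}$$

*Step 2: the unactuated coordinates.* On $[0,T]$, the Cauchy–Schwarz inequality gives $|\xi|^2\le J$, $|F|\le\sqrt{I_TJ}$, and
$$|s|^2\le J+2\sqrt{I_T}\,\|g\|_T+CI_TJ\le CI_TJ.$$
Since $\dot\eta=s|\xi|^2+Yf_1$, it follows that
$$|\eta^\top s|\le CI_TJ^{3/2},\qquad\int_0^T|\dot\eta^\top s|\,dt\le2I_TJ.\tag{10}$$

*Step 3: the energy function.* For a constant $\mu\in(0,I_T]$, define
$$Q=s^\top(S+\mu\mathbb I)s,\qquad\Delta=\det(\mathbb I+S/\mu),\qquad W=\frac{Q+2\eta^\top s}{\Delta}.$$
One has $\dot\Delta/\Delta=s^\top(S+\mu\mathbb I)^{-1}s$. The Cauchy–Schwarz inequality therefore gives
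$$|s|^4\le Q\,\dot\Delta/\Delta.\tag{11}$$
The numerator of $W$ has derivative $|s|^4+2(\sigma+\mu s)^\top\dot s+2\dot\eta^\top s$. By Young's inequality,
$$2(\sigma+\mu s)^\top\dot s\le-\lambda_1|\sigma|^2+C_1\mu^2|s|^2+C\left(|f|^2+|g|^2\right),$$
with $C_1$ and $C$ independent of $\mu$. Inequality (11) cancels the quartic term in $\dot W$. Since $\Delta\ge1$,
$$\dot W\le\frac{-\lambda_1\dot D+C_1\mu^2\dot I}{\Delta}+C\left(|f|^2+|g|^2\right)+2|\dot\eta^\top s|+2|\eta^\top s|\frac{\dot\Delta}{\Delta^2}.$$
Now $W(0)\le I_TJ$, $W(T)\ge-2|\eta(T)^\top s(T)|$ and $\int_0^T\dot\Delta/\Delta^2\le1$. Integrating and using (10) yields
$$\int_0^T\frac{\lambda_1\dot D-C_1\mu^2\dot I}{\Delta}\,dt\le C\left(I_TJ^{3/2}+\|g\|_T^2\right).\tag{12}$$

*Step 4: the number of axes.* By (9), the function $D-I^3/36$ is nonnegative, and it vanishes at $t=0$. The weight $1/\Delta$ is positive and nonincreasing. Integration by parts therefore gives
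$$\int_0^T\frac{\dot D}{\Delta}\,dt\ge\int_0^T\frac{I^2\dot I}{12\Delta}\,dt.$$
Because $m\le3$, one has $1\le\Delta\le(1+I/\mu)^3$. Substitute $r=I/\mu$ and put $r_0=I_T/\mu$. The left side of (12) is then at least
$$\mu^3\left[\int_0^{r_0}\frac{(\lambda_1r^2/12-C_1)_+}{(1+r)^3}\,dr-\int_0^\infty\left(\lambda_1r^2/12-C_1\right)_-dr\right].$$
The second integral is finite, while the first diverges logarithmically as $r_0\to\infty$. Fix $r_0\ge1$, depending only on $\lambda_1$ and $C_1$, so that the bracket is at least one. With $\mu=I_T/r_0$, inequality (12) gives
$$I_T^3\le C\left(I_TJ^{3/2}+\|g\|_T^2\right).$$
This implies (8), and (8) implies (5). ∎

### 4.4 One Actuator with an Arbitrary Adaptation Gain

Let $N=1$, $B=b$ and $\Lambda=\delta(t)\in[\lambda,1]$. Write $z=c^\top x$ with $c=Pb$. Every $c$ with $c^\top b>0$ has this form. Define $\psi\in[0,\pi/2)$ by
$$\cos\psi=\frac{c^\top b}{\sqrt{(b^\top\Gamma b)(c^\top\Gamma^{-1}c)}}.$$
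Condition (7) is the case $\psi=0$. For $\kappa\ge1$ and $h>0$, consider the faults with
$$\delta(t)\le\kappa\,\delta(t')\quad\text{whenever }t\le t'\le t+h.\tag{13}$$
This limits only the size of abrupt drops. Their number and frequency are unrestricted, as are recoveries.

**Theorem 3.** *The law is sublinear on the faults in $\mathcal F_\lambda$ that satisfy (13), provided that $n\le2$ or*
$$\psi+\arctan\kappa^{1/4}<\frac{3\pi}4.\tag{14}$$

*Proof.* Use $\Gamma^{1/2}x$ as the state and a suitable multiple $k$ of $\Gamma^{-1/2}K$ as the gain. After constant rescalings of $z$, $g$ and $\delta$, system (4) becomes
$$\dot x=f+b\left(g-\delta k^\top x\right),\qquad\dot k=xz,\qquad z=c^\top x,\tag{15}$$
with $|b|=|c|=1$, $c^\top b=\cos\psi$ and $0<\delta_1\le\delta\le\delta_0$.

*Step 1: rescaling.* Suppose that (5) fails for some $\epsilon$. Then there are solutions, indexed by $i$, with
$$I_i:=\|z\|_{T_i}^2>\epsilon J+i\left(1+\|g\|_{T_i}^{2/3}\right).$$
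Replace $(x,k)(t)$ by $I_i^{-1}(x,k)(t/I_i)$, and absorb $bg$ into $f$. This preserves the form (15). On the rescaled intervals, as $i\to\infty$,
$$\int z^2=1,\qquad\int|x|^2\le1/\epsilon,\qquad x(0)\to0,\qquad\int|f|^2\to0.$$
The window in (13) becomes $hI_i\to\infty$. Integrating $\dot k$, and then $\frac d{dt}|x|^2$, shows that $k$ and $x$ are uniformly bounded.

Put
$$s=b^\top x,\quad\xi=x-sb,\quad\beta=b^\top k,\quad\eta=k^\top\xi,\quad\sigma=k^\top x=\beta s+\eta,\quad E=s^2.$$
Since $|\dot\xi|\le|f|$ and $|\xi|\le|x|$, one has $\sup|\xi|\to0$. Moreover, $\dot\eta=z|\xi|^2+k^\top\dot\xi$, and
$$\frac d{dt}(\eta s)+\frac\beta2\dot E=-\delta\sigma^2+\sigma b^\top f+\dot\eta s.$$
Consequently, uniformly over subintervals,
$$\int\delta\sigma^2dt=-\frac12\int\beta\,dE+o(1).\tag{16}$$

*Step 2: the limit path.* Introduce the time $\tau=\int_0^t(|x|^2+\epsilon_i)$. Here $\epsilon_i>0$ tends to zero so fast that its total contribution to $\tau$ also tends to zero. Primes denote derivatives in $\tau$.

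The functions $k$ are uniformly Lipschitz in $\tau$. So are the functions $E$, up to the uniformly vanishing term $2\int sb^\top f\,dt$. Along a subsequence, the final times converge to some $\tau_\infty$, the pair $(k,E)$ converges uniformly, and $\delta$ converges weak-$*$. Keep the same names for the limits. They satisfy $k(0)=0$, $E(0)=0$ and $E\ge0$. The function $c^\top k$ is nondecreasing, and $c^\top k(\tau_\infty)=1$. The limit has two further properties.

(a) *Almost everywhere on $\{E=0\}$, $(|k|^2)'=0$.*

Before the limit, $\frac d{dt}|k|^2=2z\sigma$, so $\int((|k|^2)')^2d\tau\le4\int\sigma^2dt$. The right side of (16) converges, as integration by parts shows. Weak lower semicontinuity on each subinterval then gives
$$\left((|k|^2)'\right)^2\le-2\beta E'/\delta_1\quad\text{almost everywhere.}$$
Finally, $E'=0$ almost everywhere on $\{E=0\}$.

(b) *On a component of $\{E>0\}$, $k=p+\beta b$ with $p\perp b$ constant. The value $\beta_0$ at its left end is negative, and $\beta_0\le\beta\le\sqrt\kappa\,|\beta_0|$.*

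On compact subintervals of the component, $xx^\top/\dot\tau\to bb^\top$ uniformly. Hence $k'=b\cos\psi$ and $E'=-2\delta\beta$. Since $\beta$ increases and $E$ leaves zero, $\beta_0<0$.

These compact subintervals have bounded duration in $t$, so (13) applies throughout them for large $i$. It passes to the limit: $\delta(\tau)\le\kappa\delta(\tau')$ at Lebesgue points $\tau<\tau'$ of the component. Let $\delta^-$ be the essential supremum of $\delta$ where $\beta<0$, and $\delta^+$ its essential infimum where $\beta>0$. For $\beta>0$,
$$0\le E\cos\psi\le\delta^-\beta_0^2-\delta^+\beta^2,\qquad\delta^-\le\kappa\delta^+.$$
This proves (b).

*Step 3: a decreasing function.* It suffices to find a locally Lipschitz $W(k)\ge0$, vanishing only at $k=0$, with two properties. First, $W'\le0$ almost everywhere on $\{E=0\}$. Second, on each component of $\{E>0\}$, $W$ never exceeds its value at the left end. Summing over the components then gives $W(k(\tau_\infty))\le W(0)=0$, which contradicts $c^\top k(\tau_\infty)=1$.

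Suppose that (14) holds. Put $\chi_*=\arctan\kappa^{1/4}-\pi/4$, so that $\psi+\chi_*<\pi/2$, and define
$$W=|k|\exp\left(-M\frac{c^\top k}{|k|}\right),\qquad M=\frac{\sqrt{1+\kappa\tan^2\psi}}{\cos(\psi+\chi_*)}.$$
The first property follows from (a) and the monotonicity of $c^\top k$.

On a component, $c^\top k\ge0$ and $\beta_0<0$ imply $c^\top p=\nu|p|\sin\psi>0$ with $\nu\le1$. Write $\beta_0=-|p|\tan\vartheta$ and $\beta=|p|\tan\phi$. Then
$$0<\vartheta\le\psi,\qquad-\vartheta\le\phi\le\arctan(\sqrt\kappa\tan\vartheta).$$
Put $\chi=(\phi-\vartheta)/2$. The difference $\arctan(\sqrt\kappa\tan\vartheta)-\vartheta$ is largest at $\tan\vartheta=\kappa^{-1/4}$, which gives $\chi\le\chi_*$. The increment of $c^\top k/|k|$ from the left end is
$$2\sin\frac{\phi+\vartheta}2\,\left(\cos\psi\cos\chi-\nu\sin\psi\sin\chi\right).$$
If $\chi\le0$, this is nonnegative and $|k|$ has not increased. If $\chi>0$, it is at least $2\sin\frac{\phi+\vartheta}2\cos(\psi+\chi_*)$, whereas the increment of $\ln|k|$ is
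$$\ln\frac{\cos\vartheta}{\cos\phi}\le\frac{\cos\vartheta-\cos\phi}{\cos\phi}\le2\sin\frac{\phi+\vartheta}2\,\sqrt{1+\kappa\tan^2\psi}.$$
In both cases the second property holds.

Since $\psi=0$ satisfies (14), only the case $n=2$, $\psi>0$ remains. Take $W=|k|^2+(\kappa-1)\beta_-^2$. The second property follows from (b). For the first, write $c=v\sin\psi+b\cos\psi$ with a unit vector $v\perp b$. Where $\beta<0$, the condition $c^\top k\ge0$ gives $k=|k|(v\cos\phi+b\sin\phi)$ with $-\psi\le\phi<0$. There $c^\top k=|k|\sin(\phi+\psi)$. By (a), $\phi'\ge0$ and hence $\beta'\ge0$ almost everywhere on $\{E=0,\ \beta<0\}$. This gives the first property. ∎

### 4.5 The Hierarchical Wind Turbine Loop

Consider the uncertain model of [1], without pitch saturation:
$$\dot e=\rho_\omega e+\rho_\nu w+\rho_\theta^\top(\theta-\theta_0),$$
$$\ddot\theta_j=-2\zeta_0\omega_{n0}\rho_j(t)\dot\theta_j+\omega_{n0}^2\delta_j(t)(\theta_{rj}-\theta_j),\qquad j=1,2,3.$$
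Here $e$ is the rotor speed error and $w$ is the wind deviation.

**Assumption 2.** All coefficients are measurable. At all times, $|\rho_\omega|\le\bar\rho_\omega$, $|\rho_\nu|\le\bar\rho_\nu$, $|\rho_\theta|\le\bar\rho_\theta$, and $\rho_\theta^\top\rho_0\ge\varphi>0$ for a known vector $\rho_0$. The faults satisfy $\rho_j\in[0,1]$ and $\delta_j\in[\lambda,1]$, with $\lambda>0$ unknown.

The high-level law is the unsaturated form of the one in [1]. With $e_I=\int_0^te$ and $k_I,\gamma>0$, it is
$$\theta_d=\theta_0-k_P\rho_0y,\qquad y=e+k_Ie_I,\qquad k_P\varphi\ge1+\frac{(\bar\rho_\omega+2k_I)^2}{4k_I}+\frac{\bar\rho_\nu^2}{4\gamma^2}.$$
Let $\varepsilon=\theta-\theta_d$ and $z=\dot\theta+\ell\varepsilon$. For any $\alpha_1,\alpha_2>0$, the low-level law is
$$\theta_{rj}=\theta_j-k_jz_j+\widehat\eta_j\dot\theta_j,\qquad\dot k_j=\alpha_1z_j^2,\qquad\dot{\widehat\eta}_j=-\alpha_2z_j\dot\theta_j.$$
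Compared with [1], the gain $k_j$ is adapted and the slope $\ell$ is free.

**Corollary 1.** *Under Assumption 2 there is $L_1$, depending only on the high-level data, with the following property. If $\ell>L_1$, all solutions are global, and the $\mathcal L_2$ gain from $w$ to $e$ is at most $\gamma'$ for every*
$$\gamma'>\gamma+\frac{\bar\rho_\theta L_1}{\ell-L_1}.$$
*The faults and the actuator bandwidth affect only the bias in this estimate.*

*Proof.* Let $V=(y^2+k_I^2e_I^2)/2$. Completing squares as in [1] gives
$$\dot V\le\gamma^2w^2-y^2+\bar\rho_\theta|y||\varepsilon|.$$
Also $\|y\|_T^2=\|e\|_T^2+k_I^2\|e_I\|_T^2+k_Ie_I(T)^2$. Up to additive constants depending on the initial state,
$$\|e\|_T\le\|y\|_T\le\gamma\|w\|_T+\bar\rho_\theta\|\varepsilon\|_T,\qquad\|\dot\theta_d\|_T\le L_1\left(\|w\|_T+\|\varepsilon\|_T\right).$$
The second bound, which defines $L_1$, follows from $|\dot y|\le C(|e|+|y|+|w|+|\varepsilon|)$. Since $\dot\varepsilon=-\ell\varepsilon+z-\dot\theta_d$,
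$$(\ell-L_1)\|\varepsilon\|_T\le\|z\|_T+L_1\|w\|_T+C.\tag{17}$$

Each actuator is a module (1)–(2) with
$$x=(z_j,\dot\theta_j),\quad b=\omega_{n0}^2(1,1)^\top,\quad c=(1,0)^\top,\quad K=(k_j,-\widehat\eta_j),\quad\Gamma=\operatorname{diag}(\alpha_1,\alpha_2).$$
Here $|f|\le C(|\dot\theta_j|+|\dot\theta_{dj}|)$ and $\dot\theta=z-\ell\varepsilon$, so (17) gives Assumption 1. Theorem 3 applies with $n=2$ and $\kappa=1/\lambda$. Theorem 1 then gives $\|z\|_T\le\epsilon\|w\|_T+C$ for every $\epsilon>0$, and (17) gives the stated gain. The same bounds keep $V$ finite on bounded intervals, so solutions are global. ∎

## 5 Destabilizing Faults

In this section $w=0$ and $d=0$.

### 5.1 Finite Escape with Several Axes

**Theorem 4.** *Suppose that $m\ge4$, or that $m\ge2$ and $B^\top\Gamma B$ is not a multiple of $B^\top PB$. Consider the time-invariant plant $f=-\Pi x$, which has the form (3) with $A_m=-\mathbb I$ and $A_1=0$. For some $\lambda>0$, there is a symmetric positive definite fault in $\mathcal F_\lambda$ under which a solution of (1)–(2) satisfies $|x(t)|\to\infty$ as $t\uparrow1$.*

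*The fault can instead be taken diagonal, with entries in $[0,1]$, if $B$ is replaced by a suitable matrix with the same range.*

*Proof.* Choose $U$ as in Section 4.2, with $G=U^\top\Gamma U$ diagonal in addition. Then $x=Us$ and $K=\Gamma USR$ solve (1)–(2) whenever $S$ is symmetric and
$$\dot s=-HSGs,\qquad\dot S=ss^\top,\qquad H=R\Lambda R^\top.$$
Put $\tau=-\ln(1-t)$. For a smooth, periodic, nowhere vanishing curve $v$, set
$$s=\frac{v(\tau)}{1-t},\qquad S=\frac{\Phi(\tau)}{1-t},\qquad\Phi(\tau)=\int_0^\infty e^{-r}v(\tau-r)v(\tau-r)^\top dr.$$
Since $\Phi+\Phi'=vv^\top$, the equation for $S$ holds. The equation for $s$ becomes $H\Phi Gv=-(v+v')$. By Lemma 1, it has a continuous, periodic, symmetric positive definite solution $H(\tau)$ provided that
$$(v+v')^\top\Phi Gv<0\quad\text{for all }\tau.\tag{18}$$

Multiplying $v$ by $a$ allows $H$ to be divided by $a^2$, so $H$ may be taken small. With the pseudoinverse $R^+$, the fault
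$$\Lambda=R^+HR^{+\top}+\mathbb I-R^+R$$
then belongs to some $\mathcal F_\lambda$ and satisfies $R\Lambda R^\top=H$. For the diagonal version, let the columns of $R$ be the vectors $r_j$ of Lemma 1 and take $\Lambda=\operatorname{diag}(\delta_j)$. It remains to satisfy (18).

*Case 1: $G$ is a multiple of $\mathbb I$.* By hypothesis $m\ge4$. Take
$$v=\tfrac1{\sqrt2}(\cos\tau,\sin\tau,\cos4\tau,\sin4\tau,0,\dots,0)^\top.$$
Then $q=v^\top\Phi v$ is constant:
$$q=\frac14\int_0^\infty e^{-r}(\cos r+\cos4r)^2dr=\frac14\left(1+\frac1{10}+\frac1{130}+\frac1{10}+\frac1{26}\right)=\frac{81}{260}.$$
Differentiating $q$ gives $2v'^\top\Phi v+1-q=0$. Hence
$$(v+v')^\top\Phi v=\frac{3q-1}2=-\frac{17}{520}<0.$$

*Case 2: $G$ has two different diagonal entries.* Work in the corresponding coordinate plane. Choose $\Phi_0\succ0$ close to $\mathbb I$ and not commuting with $G$. Then $\Phi_0G=\Sigma+\Omega$, where $\Sigma\succ0$ and $\Omega\ne0$ is skew-symmetric. Put
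$$y(\phi)=\Phi_0^{1/2}(\cos\phi,\sin\phi)^\top,\qquad v_0=y/\sqrt{y^\top\Sigma y},$$
and parametrize $v_0$ by $r$, where $dr=y^\top\Sigma y\,d\phi$. The mean of $v_0v_0^\top$ over one period in $r$ is $a\Phi_0$ for some $a>0$.

Since $v_0^\top\Sigma v_0=1$, one has $v_0'^\top\Phi_0Gv_0=v_0'^\top\Omega v_0$. This never vanishes, because $v_0$ has nonzero angular velocity. Reverse the orientation if necessary to make it negative.

Now take $v(\tau)=v_0(\omega\tau)$. Integration by parts shows that $\Phi\to a\Phi_0$ uniformly as $\omega\to\infty$. The left side of (18) is therefore $\omega\left(a\,v_0'^\top\Omega v_0+o(1)\right)$, which is negative for large $\omega$. ∎

Theorems 1, 2 and 4 together give the classification.

**Corollary 2.** *Fix $B$ and $P$. Call $\Gamma$ fault tolerant if, for every plant (3) with $w=d=0$, every $\lambda$ and every fault in $\mathcal F_\lambda$, all solutions are global and satisfy $x\to0$. A fault-tolerant $\Gamma$ exists if and only if $\operatorname{rank}B\le3$. If $\operatorname{rank}B=n\in\{2,3\}$, the fault-tolerant gains are exactly the positive multiples of $P$.*

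### 5.2 Sharpness of the Angle Condition

The faults of Theorem 4 oscillate faster and faster. For one actuator, arbitrarily rare jumps are enough to cause instability beyond the margin (14).

**Theorem 5.** *Let $N=1$, $n\ge3$ and $\psi+\arctan\kappa^{1/4}>3\pi/4$. There are a plant $f=-x+A_1(t)z$ of the form (3) and a piecewise constant fault $\delta(t)\in\{1,1/\kappa\}$ for which $x$ and $K$ are unbounded along some solution. The time between jumps can exceed any prescribed number.*

*Proof.* Use the coordinates (15), with $g=0$ and $\delta\in\{\delta_0,\delta_0/\kappa\}$. It suffices to construct an unbounded solution with
$$z>0,\qquad|x|+|f|\le Cz,\tag{19}$$
because $A_1=(f+x)/z$ is then bounded.

Write $c=v\sin\psi+b\cos\psi$ with a unit vector $v\perp b$. Put
$$\mathbf e(\phi)=v\cos\phi+b\sin\phi,\qquad\phi_*=\arctan\kappa^{1/4},\qquad\vartheta=\pi/2-\phi_*.$$
The vectors $\mathbf e(\phi_*)$ and $\mathbf e(-\vartheta)$ lie on opposite sides of $c$. Their angles to $c$ are $\phi_*+\psi-\pi/2$ and $\pi-\phi_*-\psi$. By hypothesis, the first angle is larger.

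Since $n\ge3$, there is thus a smooth curve $q:[0,3]\to\mathbb R^n$ with $|q|=1$ and $c^\top q'>0$ such that $q(1/2)=\mathbf e(\phi_*)$ and $q(3)=\mathbf e(-\vartheta)$. It can be chosen to lie in $\operatorname{span}(v,b)$ on $[0,1]$ and near $3$. To obtain it, decrease the angle to $c$ at a constant rate while making a half turn about $c$. The solution alternates between two phases.

*Drift.* For a constant $\varrho>0$, let
$$k=\varrho\,q(r(t)),\qquad x=\sqrt{\varrho\dot r}\;\frac{q'}{\sqrt{c^\top q'}},\qquad f=\dot x,$$
where $0<\dot r\le1$ and $|\ddot r|\le\dot r$. Then $\dot k=xz$ and $k^\top x=0$, so (15) holds for any $\delta$. Condition (19) holds with $C$ independent of $\varrho$.

Start from any $r\in[0,1]$, brake with $\ddot r=-\dot r$, and then keep $\dot r$ constant. The drift reaches $r=3$ with any sufficiently small speed, after an arbitrarily long time. At its end,
$$k=pv+\beta b,\qquad p=\varrho\cos\vartheta,\qquad\beta=-\varrho\sin\vartheta,\qquad x=\epsilon(v+yb),\qquad y=\cot\vartheta,$$
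where $\epsilon>0$ is as small as desired.

*Burst.* Take $f=\epsilon\iota b$ with $\iota\in\{1,0,-1\}$. The motion stays in $\operatorname{span}(v,b)$ and obeys
$$\dot y=\iota-\delta(p+\beta y),\qquad\dot p=\epsilon^2(\sin\psi+y\cos\psi),\qquad\dot\beta=y\dot p.$$
For the current $\varrho$, choose first a large number $\bar y$ and then a small $\epsilon$.

1. Take $\iota=1$ and $\delta=\delta_0$. For $\epsilon=0$, $y$ increases to $\bar y$ in finite time. The same holds for small $\epsilon$, and $k$ changes by $O(\epsilon^2)$. Let $\beta_0<0$ be the resulting value of $\beta$.

2. Take $\iota=0$ until $y$ returns to $\bar y$, and drop $\delta$ to $\delta_0/\kappa$ when $\beta=0$. While $y\ge\bar y$ and $|\beta|\le2\sqrt\kappa\varrho$, the rate $\dot\beta$ has a positive lower bound, and
$$\frac{dp}{d\beta}=\frac1y,\qquad\frac{d(\epsilon y)^2}{d\beta}=-\frac{2\delta\beta}{\cos\psi}+O(1/\bar y),$$
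uniformly in $\epsilon$. The mean of the leading term over $[\beta_0,\beta]$ is positive for $\beta_0\le\beta<\sqrt\kappa|\beta_0|$ and negative beyond. Hence, as $\bar y\to\infty$, the return occurs at $\beta=\sqrt\kappa|\beta_0|+o(1)$, and $p$ changes by $o(1)$.

3. Take $\iota=-1$ until $p+\beta y=0$. For $\epsilon=0$ this happens transversally in finite time. The same holds for small $\epsilon$, and $k$ changes by $O(\epsilon^2)$.

After the burst, $k=\varrho'\mathbf e(\phi')$, with $\phi'$ arbitrarily close to $\phi_*$ and $\varrho'/\varrho$ arbitrarily close to $\kappa^{1/4}$. Throughout the burst, $y\ge-\cot\phi_*-o(1)$. Since $\psi+\phi_*>\pi/2$, one has $\sin\psi-\cos\psi\cot\phi_*>0$. Thus (19) holds with $C$ independent of $\varrho$.

At the end of the burst, $x$ is small, lies in $\operatorname{span}(v,b)$, is orthogonal to $k$, and has $z>0$. It is therefore a positive multiple of $q'(r)$ at the point $r\in[0,1]$ where $q(r)=\mathbf e(\phi')$. A new drift can start there.

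Restore $\delta=\delta_0$ in the middle of each drift. Long drifts give the prescribed time between jumps. The hypothesis forces $\kappa>1$, so $\varrho$ can be made to grow geometrically. When $\beta=0$ in a burst,
$$|x|^2\ge\frac{\delta_0\varrho^2\sin^2\vartheta}{\cos\psi}-o(1).$$
Hence both $k$ and $x$ are unbounded. ∎

For every constant or Lipschitz fault in $\mathcal F_\lambda$, the same plant is regulated, by Proposition 1 and Theorem 1.

## 6 Numerical Results

The values below are evaluated from the formulas, and no simulation is reported. For one actuator and $n\ge3$, Theorems 3 and 5 give the critical drop factor
$$\kappa_*=\begin{cases}\infty,&\psi\le45^\circ,\\ \cot^4(\psi-45^\circ),&\psi>45^\circ.\end{cases}$$

| $\psi$ | $60^\circ$ | $75^\circ$ | $85^\circ$ | $89^\circ$ |
|---|---|---|---|---|
| $\kappa_*$ | 194 | 9 | 2.02 | 1.15 |
| Critical abrupt loss $1-1/\kappa_*$ | 99.5% | 88.9% | 50.4% | 13.0% |

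With the common choice $\Gamma=\mathbb I$, the angle $\psi$ is the angle between $b$ and $Pb$. By the Kantorovich inequality, it is at most $45^\circ$ when the condition number of $P$ is at most $3+2\sqrt2$. For an ill-conditioned $P$ it can approach $90^\circ$, and the margin then vanishes. The choice $\Gamma=P$ always gives $\psi=0$.

## 7 Conclusion

This paper has located the limits of the classical adaptive law under time-varying effectiveness, for minimum-phase plants with linear growth. With $\Gamma$ proportional to $P$, the law tolerates every bounded, uniformly positive fault on up to three control axes. On four or more axes, no adaptation gain does. For one actuator, the tolerable abrupt drop is set by one angle. Modules with at most three axes can be interconnected in any number under Assumption 1, which gives a reason to adapt locally in a hierarchical design.

## 8 Future Work

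The negative result for several axes uses either matrix faults or redundant actuators. The critical number of axes for diagonal faults without redundancy remains open, as does the case of equality in (14). The positive results bound energy. They do not prevent gain drift under persistent disturbances, and they do not cover saturation or unmodeled actuator dynamics.
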